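\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Registration of diffusion tensor images below the Sobolev embedding threshold: existence and partial regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational model for the registration of diffusion tensor images is studied on the $d$-dimensional torus when the velocity is penalized only in $H^s$ with $1<s<\frac d2+1$. In this range finite energy does not guarantee a flow of diffeomorphisms. For arbitrary bounded measurable images we prove that a global minimizer with a $C^{1,\beta}$ diffeomorphic flow exists if the regularization weight exceeds a threshold determined by the size of the images and their $L^2$ distance. The threshold is optimal up to a constant factor, and for $s<1$ existence can fail at every weight. If moreover $s>\frac d2$, which includes the $H^2$ model in three dimensions, we prove a partial regularity theorem for all weights. In the limit of a minimizing sequence, the flow is $C^{1,\beta}$ near a trajectory until that trajectory enters a set, of dimension at most $d+2-2s$ at each time, on which the transported volume concentrates. For these $s$ the incompressible model has a diffeomorphic minimizer at every weight.
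\end{abstract}

\section{Introduction}

Let $\Omega=\R^d/\mathbb{Z}^d$ with $d\ge2$, and let
\begin{align}\label{images}
T,D:\Omega\to SPD(d)
\end{align}
be bounded measurable maps into the symmetric positive definite matrices. In Diffusion Tensor Imaging (DTI) $d=3$, $T$ is the floating image and $D$ is the target. A spatial transformation $h$ moves the tensors and also turns them. Under the finite strain strategy \cite{APBG,Li} the transformed image is
\begin{align}\label{diamond}
T\diamond h=R^T(T\circ h)R,\qquad R=\nabla h\,(\nabla h^T\nabla h)^{-\frac12}.
\end{align}
Thus $R^T$ is the rotation factor of the Jacobian matrix of $h^{-1}$ at the point $h(x)$. In the large deformation approach \cite{DGM,Tr}, $h$ is generated by a velocity field $v$:
\begin{align}\label{flow}
\eta(t,x)=x+\int_0^tv(t',\eta(t',x))\,dt',\qquad h=\eta(1,\cdot).
\end{align}
One then minimizes
\begin{align}\label{H}
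H(v)=\alpha\int_0^1\|Lv(t,\cdot)\|_{L^2(\Omega)}^2dt+\Phi(v),\qquad \Phi(v)=\|T\diamond h-D\|^2_{L^2(\Omega)},
\end{align}
where $\alpha>0$ is the regularization weight. We take $L=(1-\Delta)^{s/2}$.

For scalar images, existence of a minimizer goes back to Dupuis, Grenander and Miller \cite{DGM} and Trouv\'e \cite{Tr}. Han and Zhou \cite{HZ} treated the DTI functional with $H^3_0$ velocities on a domain of $\R^3$. Their functional has the form (\ref{H}) after reversing and rescaling time. Han \cite{Han} extended their theorem to fractional orders $s>\frac52$ that are not half-integers. These proofs, like the completeness theorems of \cite{BV}, rest on an embedding of the velocity space into $C^1$, which for $H^s$ means $s>\frac d2+1$.

Computations are often made below this order. The algorithm of Beg, Miller, Trouv\'e and Younes \cite{Beg} uses an $H^2$ norm with periodic boundary conditions in three dimensions. Mang and Biros \cite{MB} also work with low order penalties, and they adjust the weight until the computed map is a diffeomorphism. The embedding argument does not apply there. For $s<\frac d2+1$ a ball can be shrunk to a point at finite cost \cite{BM}, and geodesics can break down \cite{BPV}. Haubner and Clason \cite{HC} obtain a well-posed scalar problem by adding a Lipschitz or Orlicz penalty to a low order Sobolev norm. To our knowledge, neither an existence theorem nor a regularity theorem is available for (\ref{H}) itself when $s<\frac d2+1$. The aim of this paper is to prove both. The regularity of the transformation will come from minimality, and not from the size of the energy.

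We first fix some notation. Let $(u,w)_s=\int_\Omega Lu\cdot Lw$ and let $\|\cdot\|_s$ be the associated norm. Put
\[
\F=L^2(0,1;H^s(\Omega;\R^d)),\qquad \F_0=\F\cap L^2(0,1;C^1(\Omega;\R^d)).
\]
Let $\A$ be the set of $v\in\F$ for which there is a family of $C^1$ diffeomorphisms $\eta(t,\cdot)$ of $\Omega$, continuous in $t$ in the $C^1$ norm, such that (\ref{flow}) holds for almost every $x$ and all $t$. Clearly $\F_0\subset\A$.

\begin{rem}\label{rem1}
For $s>1$ the flow of $v\in\A$ is unique, so $H$ is well defined on $\A$. Moreover
\[
\bar H:=\inf_{\A}H=\inf_{\F_0}H,
\]
see Lemma \ref{nogap}. A \emph{minimizer} is a field $\hat v\in\A$ with $H(\hat v)=\bar H$.
\end{rem}

Images are compared in the Frobenius norm. We assume that $T$ and $D$ differ on a set of positive measure, and set
\begin{align}\label{consts}
\kappa=d+2-2s,\quad M=(\|T\|_{L^\infty}+\|D\|_{L^\infty})^2,\quad E=\|T-D\|_{L^2}^2,\quad \alpha_0=M^{\frac\kappa d}E^{1-\frac\kappa d}.
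\end{align}
Note that $|T\diamond h-D|^2\le M$ almost everywhere and $\bar H\le H(0)=E\le M$. Throughout, $\beta$ is any number with $0<\beta<\min\{1,s-1\}$.

\begin{thm}\label{thmA}
Let $1<s<\frac d2+1$. There is $C_0=C_0(d,s)$ such that, for all images (\ref{images}) and all $\alpha\ge C_0\alpha_0$, the functional $H$ has a minimizer $\hat v\in\A$. Its flow $\hat\eta(t,\cdot)$, and in particular $\hat h$, consists of diffeomorphisms of class $C^{1,\beta}$.
\end{thm}

No continuity of the images is needed. For the three-dimensional $H^2$ model the condition reads $\alpha\ge C_0M^{1/3}E^{2/3}$, and $\hat h\in C^{1,\beta}$ for all $\beta<1$.

The next theorem has no restriction on the weight. For a finite measure $\mu$ on $\Omega$ we use the Wolff type potential
\[
\mathcal W\mu(y)=\int_0^1\Big(\frac{\mu(B_r(y))}{r^\kappa}\Big)^{\frac12}\frac{dr}r .
\]
If $s>\frac d2$, fields in $\F$ are continuous in space. They have integral curves from every point, but these need not be unique.

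\begin{thm}\label{thmB}
Let $\frac d2<s<\frac d2+1$ and $\alpha>0$. Let $v_n\in\F_0$ be any sequence with $H(v_n)\to\bar H$, and let $\eta_n$ be its flows. Along a subsequence, $v_n\rightharpoonup v$ in $\F$, and for every $t$ the image of Lebesgue measure under $\eta_n(t,\cdot)$ converges weakly to a measure $\mu_t$. Put $\Sigma_t=\{y:\mathcal W\mu_t(y)=\infty\}$. Then:

{\bf (i)} Each $\Sigma_t$ has Hausdorff dimension at most $\kappa$.

{\bf (ii)} For every $x$, all integral curves $\gamma$ of $v$ from $x$ coincide with one curve $\eta(\cdot,x)$ up to the first time $t^*(x)$ at which $\gamma(t)\in\Sigma_t$. (We put $t^*(x)=\infty$ if there is no such time.) The set $\Omega_t=\{t^*>t\}$ is open, and $\eta(t,\cdot)$ is a $C^{1,\beta}_{loc}$ diffeomorphism of $\Omega_t$ onto its image. Moreover $\Omega_t=\Omega$ for $t\le\min\{1,c\alpha/\alpha_0\}$, where $c=c(d,s)>0$.

{\bf (iii)} On $\Omega_1$ we have $h_n\to h=\eta(1,\cdot)$ locally uniformly, $\nabla h_n\to\nabla h$ in measure, and $T\diamond h_n\to T\diamond h$ in $L^2$.

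{\bf (iv)} If $\Omega_1=\Omega$, then $v$ is a minimizer and $v_n\to v$ strongly in $\F$. This is the case if for some $q>\frac{\kappa}{2s-2}$ and each $t\in[0,1]$
\begin{align}\label{crit}
\sup_n\int_\Omega(\det\nabla\eta_n(t,x))^{-q}dx<\infty .
\end{align}
\end{thm}

So concentration of volume is the only way in which a minimizing sequence can fail to produce a minimizer. Unbounded shear or fine oscillation of the rotation $R$ cannot cause a failure on their own. For the three-dimensional $H^2$ model the sets $\Sigma_t$ have dimension at most one, and any $q>\frac12$ will do in (\ref{crit}).

\begin{cor}\label{cor}
Let $\frac d2<s<\frac d2+1$ and let $\alpha>0$ be arbitrary.

{\bf (i)} The flow of every minimizer is of class $C^{1,\beta}$.

{\bf (ii)} $H$ attains its infimum over the divergence free fields of $\A$, at a field whose flow is of class $C^{1,\beta}$.
\end{cor}

Finally, neither the threshold $\alpha_0$ nor the order $1$ in Theorem \ref{thmA} can be lowered.

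\begin{thm}\label{thmC}
{\bf (i)} Let $1<s<\frac d2+1$. There is $c_0=c_0(d,s)>0$ with the following property. For all $\lambda>0$ and $0<\ell\le\frac14$ there are images, continuous off a sphere, with $M\asymp\lambda^2$ and $E\asymp\lambda^2\ell^d$, for which $H$ has no minimizer when $\alpha\le c_0\alpha_0$.

{\bf (ii)} Let $0\le s<1$, and let $T\ne D$ be constant images with the same eigenvalues. For every $\alpha>0$ we have $\inf_{\F_0}H=0$, while $H(v)>0$ for all $v\in\A$.
\end{thm}

The idea of the proofs is the following. A change of $v$ inside a tube of radius $r$ around a trajectory changes $\Phi$ by at most $M$ times the volume of the particles that visit the tube. A velocity gradient of order one at scale $r$ costs $\alpha r^\kappa$. Hence a minimizer cannot afford such a gradient unless the tube carries a volume of order $r^\kappa$. An undistorted tube carries only $r^d$, and $d>\kappa$ exactly when $s>1$. The volume carried by a tube depends in turn on the velocity gradient, and this circle is closed by a continuity argument in Theorem \ref{thmA} and by an induction on scales in Theorem \ref{thmB}.

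Several tools are borrowed. Pointwise bounds by Wolff potentials are modelled on Kilpel\"ainen and Mal\'y \cite{KM}, and tubes that follow the flow on Vasseur \cite{Va}. The kernel decomposition is the one of Bauerschmidt \cite{Ba}. Lemma \ref{stab} uses the maximal function estimate of Crippa and De Lellis \cite{CD}, and flows with a maximal existence time were developed in \cite{ACF}. The shrinking of balls in Theorem \ref{thmC}(i) is that of Bauer and Maor \cite{BM}. Part (ii) of that theorem is an elementary relative of the vanishing of geodesic distance \cite{JM}.

\begin{rem}
The proofs of Theorems \ref{thmA}, \ref{thmB} and Corollary \ref{cor} use only that the integrand of $\Phi$ takes values in $[0,M]$ and is a continuous function of $D(x)$, $T(h(x))$ and $\nabla h(x)$. They therefore also cover scalar images and other continuous norm preserving reorientation rules. We do not treat domains with boundary, the endpoint $s=1$, or weights below the threshold when $s\le\frac d2$. We do not claim that $\hat v\in\F_0$, nor that $\Omega_1$ is nonempty for small weights.
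\end{rem}

\section{Preliminary results}

In this section $1<s<\frac d2+1$, so that $0<\kappa<d$. Balls and distances $|y-y'|$ refer to the flat metric of $\Omega$, and $r_j=2^{-j}\sqrt d$. In particular a ball of radius $r_0$ is all of $\Omega$. For $u\in H^s$ define
\[
\E(u;y,r)=\sup\{(u,w)_s:\ w\in C_c^\infty(B_r(y);\R^d),\ \|w\|_s\le1\},\qquad b_j(u;y)=r_j^{-\frac\kappa2}\E(u;y,3r_j).
\]
The quantity $\E$ increases with the ball and is at most $\|u\|_s$. We shall also use the elementary bound
\begin{align}\label{sum}
\sum_{j\ge0}\min\big\{E^{\frac12}r_j^{-\frac\kappa2},\,M^{\frac12}r_j^{s-1}\big\}\le C\alpha_0^{\frac12}.
\end{align}
It follows by splitting the sum at $r_j^d\approx E/M$, because $\frac\kappa2+s-1=\frac d2$.

\begin{lemma}\label{decomp}
{\bf (i)} There are even functions $G_j\in C^\infty(\Omega)$, $j\ge0$, supported in $\bar B_{r_j}(0)$, such that $\sum_jG_j$ is the kernel of $L^{-2}$ and
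\begin{align}\label{Gj}
0\le\widehat G_j(k)\le C_pr_j^{2s}(1+r_j|k|)^{-p}\ \text{ for all }p,\qquad \|\nabla^mG_j\|_s\le C_mr_j^{1-m-\frac\kappa2}.
\end{align}

{\bf (ii)} Every $u\in H^s$ is the sum in $H^s$ of the fields $u^j=G_j*L^2u$, and for $m=0,1,2$
\begin{align}\label{uj}
|\nabla^mu^j(y')|\le Cr_j^{1-m-\frac\kappa2}\,\E(u;y,r)\quad\text{whenever }\bar B_{r_j}(y')\subset B_r(y).
\end{align}

{\bf (iii)} If $\operatorname{div}u=0$, there is a decomposition $u=\sum_ju^j$ into $C^2$ fields for which (\ref{uj}) holds with $\E$ defined by divergence free test fields only.
\end{lemma}

The proof is given in the Appendix.

\begin{lemma}\label{point}
Let $s>\frac d2$, $u\in H^s$, $y\in\Omega$ and $b_k=b_k(u;y)$.

{\bf (i)} There is $C_1=C_1(d,s)$ such that
\[
|u(y')-u(y)|\le C_1|y'-y|\sum_{k\le j}b_k\qquad\text{if }|y'-y|>r_{j+1}.
\]

{\bf (ii)} If $\sum_kb_k<\infty$, then $u$ is differentiable at $y$, with $\nabla u(y)=\sum_k\nabla u^k(y)$.
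\end{lemma}

\noindent{\bf Proof:} Choose $i$ with $r_{i+1}<|y'-y|\le r_i$. For $k\le i$, (\ref{uj}) gives $|\nabla u^k|\le Cb_k$ and $|\nabla^2u^k|\le Cr_k^{-1}b_k$ on $\bar B_{r_i}(y)$. Since $\kappa<2$, it also gives on this ball
\[
\sum_{k>i}|u^k|\le C\sum_{k>i}r_k^{1-\frac\kappa2}\,\E(u;y,3r_i)\le Cr_ib_i .
\]
Part (i) follows, as $i\le j$. For (ii), the same bounds show that
\[
\Big|u(y')-u(y)-\sum_k\nabla u^k(y)(y'-y)\Big|\le Cr_i\Big(\sum_{k\le i}2^{k-i}b_k+\sum_{k\ge i}b_k\Big)=o(r_i).\tag*{\qed}
\]

The next lemma is the only place where the data term is estimated. For a closed interval $I\subset[0,1]$ and a continuous curve $\gamma$, we call
\[
K(\gamma,I,r)=\{(t,y):t\in I,\ |y-\gamma(t)|\le r\}
\]
a tube.

\begin{lemma}\label{comp}
{\bf (i)} Let $v,w\in\F_0$, and let $w$ vanish outside a closed set $K\subset[0,1]\times\Omega$. Let $X$ be the set of $x$ whose trajectory $(t,\eta(t,x))$ under $v$ meets $K$. Then $\Phi(v+w)\le\Phi(v)+M|X|$.

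{\bf (ii)} For $u\in\F$, the infimum of $\|u+w\|_\F^2-\|u\|_\F^2$ over the $w\in\F_0$ that vanish outside $K(\gamma,I,r)$ is at most $-\int_I\E(u(t);\gamma(t),r)^2dt$.
\end{lemma}

\noindent{\bf Proof:} {\bf (i)} The set $\Omega\setminus X$ is open, and the flows of $v$ and $v+w$ agree on it. So their derivatives agree there too. On $X$ the integrand of $\Phi$ increases by at most $M$.

{\bf (ii)} Let $w_i\in C_c^\infty(B_r(0);\R^d)$ be an orthonormal basis of the closure of that space in $H^s$, and put $w_i^t=w_i(\cdot-\gamma(t))$. Then $\E(u(t);\gamma(t),r)^2=\sum_i(u(t),w_i^t)_s^2$. Take $w(t)=-1_I(t)\sum_{i\le m}(u(t),w_i^t)_s\,w_i^t$ and let $m\to\infty$.\qed

\medskip
We now show that $\Phi$ is weakly continuous wherever the limit has a regular flow. No bound on the approximating flows is assumed. Let $P_\lambda$ be the projection on the Fourier modes $|k|\le\lambda$, so that
\begin{align}\label{high}
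\|u-P_\lambda u\|_{H^1}\le C\lambda^{1-s}\|u\|_s .
\end{align}

\begin{lemma}\label{stab}
Let $v_n\in\F_0$ have flows $\eta_n$, and let $v_n\rightharpoonup v$ in $\F$. Let $U\subset\Omega$ be open. Suppose that $\eta$ and $\nabla\eta$ are continuous on $[0,1]\times U$, that each $\eta(t,\cdot)$ is injective with $\det\nabla\eta>0$, and that (\ref{flow}) holds for almost every $x\in U$. Then
\[
\sup_t\big(|\eta_n-\eta|+|\nabla\eta_n-\nabla\eta|\big)\to0\ \text{ in measure on }U,\qquad T\diamond h_n\to T\diamond h\ \text{ in }L^2(U).
\]
\end{lemma}

\noindent{\bf Proof:} It suffices to work on an open set $U'\Subset U$, where $\det\nabla\eta\ge2\delta>0$. We lift the curves to $\R^d$. By the chain rule in $H^1$, $\partial_t\nabla\eta=\nabla v(t,\eta)\nabla\eta$ for almost every $x$. Let $\tau_n(x)$ be the first time at which $\det\nabla\eta_n(t,x)=\delta$, or $1$ if there is none. A change of variables gives, for $g\ge0$,
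\begin{align}\label{compress}
\int_{U'}\Big(\int_0^{\tau_n(x)}g(t,\eta_n)\,dt+\int_0^1g(t,\eta)\,dt\Big)dx\le\frac2\delta\int_0^1\!\!\int_\Omega g .
\end{align}

First, for $m=0,1$,
\[
Q_n^m(x):=\sup_t\Big|\int_0^t\nabla^m(v_n-v)(t',\eta(t',x))\,dt'\Big|\longrightarrow0\quad\text{in }L^2(U').
\]
Indeed, for $P_\lambda(v_n-v)$ the integrals are uniformly bounded and equicontinuous in $t$, and they tend to zero by weak convergence. The remainder contributes at most $C\lambda^{1-s}$, by (\ref{high}) and (\ref{compress}).

Next we compare positions. For $u\in C^1$ one has $|u(y)-u(y')|\le C|y-y'|(g(y)+g(y'))$, where $g$ is the Hardy--Littlewood maximal function of $|\nabla u|$. Apply this to $u=v_n(t)$, and call the maximal function $g_n$. Gronwall's inequality gives
\[
Z_n(x):=\sup_{t\le\tau_n}|\eta_n-\eta|\le Q_n^0(x)\exp\Big(C\int_0^{\tau_n}[g_n(t,\eta_n)+g_n(t,\eta)]\,dt\Big).
\]
The exponent is bounded in $L^2(U')$, by (\ref{compress}) and the maximal inequality. Hence $Z_n\to0$ in measure.

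Now let $a_n=\nabla v_n(t,\eta_n)$, $a=\nabla v(t,\eta)$ and $Y_n=\sup_{t\le\tau_n}|\int_0^t(a_n-a)|$. Then
\[
Y_n\le Q_n^1+C_\lambda Z_n+\int_0^{\tau_n}\big[|\nabla(v_n-P_\lambda v_n)|(t,\eta_n)+|\nabla(v_n-P_\lambda v_n)|(t,\eta)\big]dt .
\]
The last term has $L^2(U')$ norm at most $C\lambda^{1-s}$. So $Y_n\to0$ in measure. Write
\[
\nabla\eta_n-\nabla\eta=\int_0^ta_n(\nabla\eta_n-\nabla\eta)+\int_0^t(a_n-a)\nabla\eta
\]
and integrate the last term by parts. Gronwall's inequality gives
\[
\sup_{t\le\tau_n}|\nabla\eta_n-\nabla\eta|\le CY_n\Big(1+\int_0^1|a|\Big)\exp\Big(\int_0^{\tau_n}|a_n|\Big),
\]
and the right side tends to zero in measure. Since $\det\nabla\eta\ge2\delta$, it follows that $\tau_n=1$ outside a set whose measure tends to zero. This proves the first assertion.

Finally, approximate $T$ in $L^1(\Omega)$ by continuous maps. By a change of variables, the error remains small in $L^1$ after composition with $h$ on $U'$, and with $h_n$ on $\{\det\nabla h_n\ge\delta\}$. Hence $T\circ h_n\to T\circ h$ in measure on $U'$. The rotation factor is a continuous function of an invertible matrix, and $T$ is bounded. The second assertion follows.\qed

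\begin{lemma}\label{nogap}
The flow of $v\in\A$ is unique. If $v_n\in\F_0$ and $v_n\to v$ in $\F$, then $H(v_n)\to H(v)$. In particular $\inf_\A H=\inf_{\F_0}H$, and the same holds within the divergence free fields.
\end{lemma}

\noindent{\bf Proof:} Apply Lemma \ref{stab} with $U=\Omega$. For uniqueness and for the last assertion take $v_n=P_nv$.\qed

\section{Proof of Theorem \ref{thmA}}

Let $\psi_n$ be the standard even mollifier supported in $B_{r_n}(0)$, with $n$ large. For $u\in\F$ put
\[
H_n(u)=\alpha\|u\|_\F^2+\Phi(\psi_n*u).
\]
By Lemma \ref{stab} the last term is weakly sequentially continuous. So $H_n$ has a minimizer $u_n$, and $\alpha\|u_n\|_\F^2\le H_n(0)=E$. Let $v_n=\psi_n*u_n\in\F_0$, with flow $\eta_n$. For every $u\in\A$, Lemma \ref{stab} gives
\[
H(v_n)\le H_n(u_n)\le H_n(u)\to H(u).
\]
Hence $H(v_n)\to\bar H$.

Set $\tilde G_j=\psi_n*G_j$ for $j<n$ and $\tilde G_n=\psi_n*\sum_{j\ge n}G_j$. These kernels are supported in $\bar B_{2r_j}(0)$. Their Fourier coefficients are bounded in modulus as in (\ref{Gj}), uniformly in $n$. For $j=n$ this follows from $\sum_{j\ge n}\widehat G_j\le Cr_n^{2s}$ and the decay of $\widehat\psi_n$. So the norm bound of (\ref{Gj}) holds for them as well. We have
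\[
v_n=\sum_{j=0}^nv_{n,j},\qquad v_{n,j}=\tilde G_j*L^2u_n .
\]
Along a trajectory $\gamma=\eta_n(\cdot,x)$ put $\tilde b_j(t,x)=r_j^{-\kappa/2}\E(u_n(t);\gamma(t),4r_j)$. As in (\ref{uj}),
\begin{align}\label{vnj}
|\nabla^mv_{n,j}(t,\cdot)|\le Cr_j^{1-m}\,\tilde b_j(t,x)\quad\text{on }\bar B_{r_j}(\gamma(t)),\qquad m=0,1,2 .
\end{align}

Define
\[
N(t)=\sup_x\int_0^t|\nabla v_n(t',\eta_n(t',x))|\,dt' .
\]
For fixed $n$ this function is continuous and nondecreasing, and $N(0)=0$. The map $\eta_n(t,\cdot)$ and its inverse are $e^{N(t)}$-Lipschitz.

We claim that $N(1)\le\frac12$ if $C_0$ is large. Suppose that $N(t)\le1$. Let $j\le n$, and let $w$ vanish outside $K(\gamma,[0,t],4r_j)$. Then $\psi_n*w$ vanishes outside $K(\gamma,[0,t],5r_j)$. Every trajectory that meets this tube starts in $\bar B_{5er_j}(x)$. Since $H_n(u_n+w)\ge H_n(u_n)$, Lemma \ref{comp} gives
\[
\alpha\int_0^t\E(u_n(t');\gamma(t'),4r_j)^2dt'\le CMr_j^d .
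\]
The left side is also at most $\alpha\|u_n\|_\F^2\le E$. Therefore
\begin{align}\label{btilde}
\|\tilde b_j(\cdot,x)\|_{L^2(0,t)}\le C\alpha^{-\frac12}\min\big\{E^{\frac12}r_j^{-\frac\kappa2},\,M^{\frac12}r_j^{s-1}\big\}.
\end{align}
By (\ref{vnj}) and (\ref{sum}),
\[
N(t)\le C\sup_x\sum_j\|\tilde b_j(\cdot,x)\|_{L^2(0,t)}\le C_2(\alpha_0/\alpha)^{\frac12},
\]
with $C_2=C_2(d,s)$. Take $C_0=4C_2^2$. Then $N(t)\le1$ implies $N(t)\le\frac12$, and the claim follows by continuity. In particular (\ref{btilde}) holds with $t=1$.

Next we prove compactness of the flows. From now on the constants may depend on $M/\alpha$ and $\beta$, but not on $n$. Let $a_n(t,x)=\nabla v_n(t,\eta_n(t,x))$ and $\delta=|x-x'|$. The trajectories of $x$ and $x'$ stay within distance $e\delta$ of each other. Use (\ref{vnj}) with $m=2$ when $r_j\ge e\delta$, and with $m=1$ along both trajectories otherwise. This gives
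\begin{align}\label{holder}
\|a_n(\cdot,x)-a_n(\cdot,x')\|_{L^2(0,1)}\le C\sum_jr_j^{s-1}\min\{1,\delta/r_j\}\le C\delta^\beta .
\end{align}
Also $a_n(\cdot,x)$ and $v_n(\cdot,\eta_n(\cdot,x))$ are bounded in $L^2(0,1)$, uniformly in $x$. Since $\partial_t\nabla\eta_n=a_n\nabla\eta_n$, the flows are bounded in $C^{1/2}([0,1];C^{1,\beta})$.

Along a subsequence, $v_n\rightharpoonup\hat v$ in $\F$ and $\eta_n\to\hat\eta$ in $C([0,1];C^1)$. Each $\hat\eta(t,\cdot)$ is bi-Lipschitz and of class $C^{1,\beta}$, hence a diffeomorphism of $\Omega$. For every $t$,
\[
\int_0^tv_n(t',\eta_n)\,dt'\to\int_0^t\hat v(t',\hat\eta)\,dt'\quad\text{in }L^2(\Omega).
\]
For $P_\lambda v_n$ this follows from weak convergence and the uniform convergence of $\eta_n$. The remainder is uniformly small, by (\ref{high}) and the uniform bound on the Jacobians. Thus $\hat v\in\A$, with flow $\hat\eta$. By Lemma \ref{stab}, $\Phi(v_n)\to\Phi(\hat v)$, and so $H(\hat v)\le\lim H(v_n)=\bar H$.\qed

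\section{Proof of Theorem \ref{thmB} and Corollary \ref{cor}}

\noindent{\bf Proof of Theorem \ref{thmB}:} We divide the proof into six steps.

\medskip
{\bf Step 1. The limit.} Passing to a subsequence, $v_n\rightharpoonup v$, and $\alpha\|v\|_\F^2\le\bar H\le E$. Since $s>\frac d2$, the sequence $v_n$ is bounded in $L^2(0,1;C^{0,\theta})$ for some $\theta>0$. So all trajectories of all $v_n$ lie in one compact subset of $C([0,1];\Omega)$. Any uniform limit $\gamma$ of such trajectories as $n\to\infty$ is an integral curve of $v$, because $u\mapsto\int_0^tu(t',\gamma(t'))dt'$ is a bounded linear map on $\F$. In particular there is an integral curve on $[0,1]$ from every point.

Let $\pi_n$ be the image of Lebesgue measure under $x\mapsto\eta_n(\cdot,x)$. Along a further subsequence, $\pi_n$ converges weakly to a probability measure $\pi$ supported on integral curves of $v$. Its marginal at time $t$ is $\mu_t$, and $\mu_0$ is Lebesgue measure.

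Let $K=K(\gamma,I,r)$ be a tube, and let $\Gamma_K$ be the set of curves whose graphs meet $K$. This set is closed. If $w\in\F_0$ vanishes outside $K$, Lemma \ref{comp}(i) gives
\[
\bar H\le H(v_n+w)\le H(v_n)+\alpha\big(2(v_n,w)_\F+\|w\|_\F^2\big)+M\pi_n(\Gamma_K).
\]
Let $n\to\infty$ and use $\limsup\pi_n(\Gamma_K)\le\pi(\Gamma_K)$. By Lemma \ref{comp}(ii),
\begin{align}\label{qmin}
\alpha\int_I\E(v(t);\gamma(t),r)^2dt\le M\pi(\Gamma_K).
\end{align}

\medskip
{\bf Step 2. From one scale to the next.} Let $\gamma$ be an integral curve of $v$, let $I$ be a closed interval, and let $t_0\in I$. Put
\[
b_j(t)=b_j(v(t);\gamma(t)),\qquad N_j=\sum_{k\le j}\int_Ib_k\,dt,\qquad N=\lim_jN_j .
\]
Each $N_j$ is finite, since
\begin{align}\label{energy}
\|b_j\|_{L^2(0,1)}\le(E/\alpha)^{\frac12}r_j^{-\frac\kappa2}.
\end{align}
Let $\sigma$ be another integral curve and $\delta(t)=|\sigma(t)-\gamma(t)|$. By Lemma \ref{point}(i),
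\begin{align}\label{dist}
|\dot\delta|\le C_1\delta\sum_{k\le j}b_k\qquad\text{almost everywhere on }\{\delta>r_{j+1}\}.
\end{align}
Apply Gronwall's inequality to $\max\{\delta,3r_{j+1}\}$. If $\sigma$ meets $K(\gamma,I,3r_{j+1})$, then $\delta(t_0)\le3r_{j+1}e^{C_1N_j}$. Hence (\ref{qmin}) yields
\begin{align}\label{key}
\|b_{j+1}\|_{L^2(I)}^2\le\frac M\alpha\;r_{j+1}^{-\kappa}\;\mu_{t_0}\Big(\bar B_{3r_{j+1}e^{C_1N_j}}(\gamma(t_0))\Big).
\end{align}
Only the scales $k\le j$ occur on the right, so (\ref{key}) can be iterated without any prior regularity of $v$. For $I=[0,t]$ and $t_0=0$ it gives
\begin{align}\label{key0}
\|b_{j+1}\|_{L^2(0,t)}\le C(M/\alpha)^{\frac12}\,e^{dC_1N_j/2}\,r_{j+1}^{s-1}.
\end{align}

\medskip
{\bf Step 3. Regular curves.} Call $\gamma$ \emph{regular on} $I$ if $N<\infty$. We prove two claims.

First, \emph{if $\gamma(t_0)\notin\Sigma_{t_0}$, then $\gamma$ is regular on a neighbourhood of $t_0$ in $[0,1]$.} Indeed, finiteness of $\mathcal W\mu_{t_0}(\gamma(t_0))$ implies
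\[
S:=\sum_{j\ge1}\Big(r_j^{-\kappa}\mu_{t_0}\big(\bar B_{3er_j}(\gamma(t_0))\big)\Big)^{\frac12}<\infty .
\]
Choose the neighbourhood $I$ so short that
\[
C_1|I|^{\frac12}\big(\|b_0\|_{L^2(0,1)}+(M/\alpha)^{\frac12}S\big)\le1 .
\]
Then $C_1N_0\le1$. If $C_1N_j\le1$, then (\ref{key}), applied at each of the scales $1,\dots,j+1$, and the Cauchy--Schwarz inequality give $C_1N_{j+1}\le1$. The claim follows by induction.

Second, \emph{if $\gamma$ is regular on $[0,t]$, then $\gamma(t')\notin\Sigma_{t'}$ for all $t'\le t$.} Indeed, by (\ref{dist}) every integral curve $\sigma$ satisfies
\begin{align}\label{bilip}
e^{-C_1N}|\sigma(0)-\gamma(0)|\le|\sigma(t')-\gamma(t')|\le e^{C_1N}|\sigma(0)-\gamma(0)|,\qquad t'\le t .
\end{align}
Hence $\mu_{t'}(B_r(\gamma(t')))\le Ce^{dC_1N}r^d$. As $d>\kappa$, the potential is finite.

Now let $\gamma$ start at $x$. The set $\Sigma_0$ is empty, so $\gamma$ is regular on an initial interval. If $\gamma$ is regular on $[0,1]$, put $t^*=\infty$. Otherwise let $t^*\le1$ be the supremum of the $t$ for which $\gamma$ is regular on $[0,t]$. In the second case $\gamma(t^*)\in\Sigma_{t^*}$, by the first claim. By the second claim $\gamma(t)\notin\Sigma_t$ for $t<t^*$. So $t^*$ is the first time at which $\gamma(t)\in\Sigma_t$, and $\gamma$ is regular on $[0,t]$ exactly when $t<t^*$. By (\ref{bilip}), all integral curves from $x$ coincide up to time $t^*$, and $\eta(t,\cdot)$ is injective on $\Omega_t$.

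Finally, let $I=[0,t]$. As long as $C_1N_j\le1$, the bounds (\ref{energy}), (\ref{key0}) and (\ref{sum}) give $N_{j+1}\le C(t\alpha_0/\alpha)^{1/2}$. The same bound holds for $N_0$, because $E\le\alpha_0$. If $t\le c\alpha/\alpha_0$ with $c=c(d,s)$ small, induction gives $C_1N\le1$ for every integral curve. Thus $\Omega_t=\Omega$.

\medskip
{\bf Step 4. $\Omega_t$ is open.} Let $x\in\Omega_t$, and let $\gamma$, $b_j$, $N$ be as above with $I=[0,t]$. Choose $J$ so large that
\[
C(M/\alpha)^{\frac12}e^{dC_1(3N+1)/2}\sum_{k>J}r_k^{s-1}\le1,
\]
where $C$ is the constant of (\ref{key0}). Let $|x'-x|\le e^{-C_1N}r_J$, and let $\gamma'$ be any integral curve from $x'$. We mark its quantities by primes. By (\ref{bilip}), $|\gamma'-\gamma|\le r_J$ on $[0,t]$. For $1\le k\le J$ we therefore have $B_{3r_k}(\gamma')\subset B_{3r_{k-1}}(\gamma)$, and so $b_k'\le2^{\kappa/2}b_{k-1}\le2b_{k-1}$. Also $b_0'=b_0$. Hence $N_J'\le3N$. By (\ref{key0}), the choice of $J$ and induction, $N_j'\le3N+1$ for all $j\ge J$. So a neighbourhood $V$ of $x$ lies in $\Omega_t$, and $N$ is bounded on $V$. By (\ref{key0}) again,
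\begin{align}\label{decay}
\|b_j(v(\cdot);\eta(\cdot,x'))\|_{L^2(0,t)}\le Cr_j^{s-1}\qquad\text{for all }x'\in V,\ j\ge0 .
\end{align}

\medskip
{\bf Step 5. Regularity of the flow.} Let $x\in\Omega_t$. For almost every $t'\le t$ we have $\sum_jb_j(t')<\infty$. By Lemma \ref{point}(ii), the derivative $a(t',x)=\nabla v(t',\eta(t',x))$ exists, and $|a|\le C\sum_jb_j$. For $x'$ near $x$, the quotient
\[
z(t')=\frac{\eta(t',x')-\eta(t',x)}{|x'-x|}
\]
is bounded, by (\ref{bilip}). It solves $\dot z=az+\omega$, where $\omega\to0$ almost everywhere as $x'\to x$ and $|\omega|\le C\sum_jb_j\in L^1(0,t)$. By dominated convergence and Gronwall's inequality, $\eta(t',\cdot)$ is differentiable at $x$, and
\[
\partial_{t'}\nabla\eta=a\,\nabla\eta,\qquad\nabla\eta(0,x)=\mathrm{Id}.
\]
In particular $\det\nabla\eta>0$. Using (\ref{uj}), (\ref{bilip}) and (\ref{decay}) exactly as in the proof of (\ref{holder}), we obtain
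\[
\|a(\cdot,x')\|_{L^2(0,t)}\le C,\qquad\|a(\cdot,x')-a(\cdot,x'')\|_{L^2(0,t)}\le C|x'-x''|^\beta\qquad(x',x''\in V).
\]
So $\nabla\eta$ is continuous on $[0,t]\times\Omega_t$ and locally $\beta$-H\"older in $x$. This completes the proof of (ii).

\medskip
{\bf Step 6. Conclusion.} Let $\kappa'>\kappa$. If $y\in\Sigma_t$, then $\limsup_{r\to0}r^{-\kappa'}\mu_t(B_r(y))=\infty$. By Vitali's covering lemma, such points form a set of zero $\kappa'$-dimensional Hausdorff measure. This proves (i).

If $x_n\to x\in\Omega_1$, every limit of the curves $\eta_n(\cdot,x_n)$ is an integral curve from $x$, and so equals $\eta(\cdot,x)$. Hence $h_n\to h$ locally uniformly on $\Omega_1$. The rest of (iii) is Lemma \ref{stab} with $U=\Omega_1$.

If $\Omega_1=\Omega$, each $\eta(t,\cdot)$ is an injective local diffeomorphism of the torus, so $v\in\A$. By (iii), $\Phi(v_n)\to\Phi(v)$. Hence $\bar H\le H(v)\le\lim H(v_n)=\bar H$. So $v$ is a minimizer and $\|v_n\|_\F\to\|v\|_\F$, which gives strong convergence.

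Finally, (\ref{crit}) says that the image of Lebesgue measure under $\eta_n(t,\cdot)$ has a density bounded in $L^p$, where $p=q+1>\frac d{2s-2}$. Then $\mu_t(B_r(y))\le C_tr^{d-d/p}$ with $d-\frac dp>\kappa$. So every $\Sigma_t$ is empty, and $\Omega_1=\Omega$.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor}:} {\bf (i)} Let $\hat v$ be a minimizer with flow $\hat\eta$. By Lemma \ref{nogap}, $v_n=P_n\hat v$ is a minimizing sequence. By Lemma \ref{stab}, $\mu_t$ is the image of Lebesgue measure under $\hat\eta(t,\cdot)$, and so it has a bounded density. Hence every $\Sigma_t$ is empty. Theorem \ref{thmB} gives a $C^{1,\beta}$ flow of $\hat v$, which equals $\hat\eta$ by uniqueness.

{\bf (ii)} By Lemma \ref{nogap} the constrained problem has a minimizing sequence of divergence free fields in $\F_0$. Define $\E$ by divergence free test fields. Lemma \ref{point} then holds for divergence free $u$, by Lemma \ref{decomp}(iii). In Lemma \ref{comp}(ii) the fields $w$ can be taken divergence free. So (\ref{qmin}) holds, and the proof of Theorem \ref{thmB} applies unchanged, with $\bar H$ replaced by the constrained infimum. Now $\mu_t$ is Lebesgue measure for all $t$. Hence $\Omega_1=\Omega$, and the limit is a constrained minimizer.\qed

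\section{Proof of Theorem \ref{thmC}}

{\bf (i)} Multiplying both images by $\lambda$ multiplies $\Phi$, $M$, $E$ and $\alpha_0$ by $\lambda^2$. So we may take $\lambda=1$. Let $B_\ell=B_\ell(0)$, $\theta=\kappa/4$ and $J=\sqrt{d/2}\,\operatorname{diag}(1,-1,0,\dots,0)$. For $y\in B_\ell$ define $\phi(y)\in[0,\frac\pi3]$ by $2-2\cos\phi=(|y|/\ell)^\theta$. Put
\[
T=d\,\mathrm{Id}+1_{B_\ell}(\cos\phi\;\mathrm{Id}+\sin\phi\;J),\qquad D=(d+1_{B_\ell})\,\mathrm{Id}.
\]
Both images are positive definite, $M\asymp1$, $E\asymp\ell^d$ and $\alpha_0\asymp\ell^{d-\kappa}$. Since $D$ is isotropic, the rotation drops out of $\Phi$. Since $|J|^2=d$ and $\operatorname{tr}J=0$, we get
\begin{align}\label{example}
\frac{\Phi(v)}d=\int_\Omega\min\{1,(|y|/\ell)^\theta\}\,d\nu(y)+|\{x\notin B_\ell:h(x)\in B_\ell\}|,
\end{align}
where $\nu$ is the image under $h$ of Lebesgue measure on $B_\ell$.

Write $\alpha=\varepsilon\ell^{d-\kappa}$ with $\varepsilon\le1$, and suppose that $\hat v$ is a minimizer. Let $\nu$ be its measure. For a fixed $X\in C_c^\infty(B_2;\R^d)$ and $\rho\le\frac14$, the field $X_\rho=\rho X(\cdot/\rho)$ satisfies $\|X_\rho\|_s\le C\rho^{\kappa/2}$.

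First choose $X$ supported in $B_1$ whose time one map $g$ satisfies $\int_{B_1}|g|^\theta\le2^{-\theta-2}|B_1|$. A fast radial contraction will do. The flow of $X_\ell$ preserves $B_\ell$. Comparing $\hat v$ with $X_\ell$ in (\ref{example}) gives
\begin{align}\label{far}
\nu(\{|y|>\ell/2\})\le\tfrac14|B_\ell|+C\varepsilon\ell^d .
\end{align}

Next take $X(y)=-(\log2)\chi(|y|)y$, where $\chi\ge0$ is smooth, equals $1$ on $[0,1]$ and is supported in $[0,2)$. Let $r\le\ell/2$. Follow the fields $X_r,X_{r/2},\dots,X_{2^{1-m}r}$ for unit time each. The resulting map is supported in $B_\ell$, does not increase $|y|$, and sends $\bar B_r$ onto $\bar B_{2^{-m}r}$. The length of this path is at most $Cr^{\kappa/2}$, independently of $m$.

Append this path to the flow of $\hat v$ and rescale time. We obtain a field in $\A$ whose norm is at most $\|\hat v\|_\F+Cr^{\kappa/2}$. The second term of (\ref{example}) is unchanged. The first decreases by at least
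\[
\nu(\{r/2<|y|\le r\})\,(2^{-\theta}-2^{-m\theta})\,(r/\ell)^\theta .
\]
Now use minimality and $\alpha\|\hat v\|_\F^2\le E$, and let $m\to\infty$. This gives
\[
\nu(\{r/2<|y|\le r\})\,(r/\ell)^\theta\le C\big((\alpha E)^{\frac12}r^{\frac\kappa2}+\alpha r^\kappa\big)\le C\varepsilon^{\frac12}\ell^d\,(r/\ell)^{\frac\kappa2}.
\]
Since $\theta<\frac\kappa2$, we may sum over $r=2^{-i}\ell$, $i\ge1$. As $\hat h$ is injective, $\nu(\{0\})=0$. Together with (\ref{far}) we obtain
\[
|B_\ell|=\nu(\Omega)\le\tfrac14|B_\ell|+C\varepsilon^{\frac12}\ell^d .
\]
This is impossible when $\varepsilon$ is below a constant depending only on $d$ and $s$.

\medskip
{\bf (ii)} Write $D=Q^TTQ$ with $Q=e^{A}$ and $A$ skew-symmetric. Given $\varepsilon>0$, choose finitely many disjoint closed balls in $\Omega$ that cover measure $1-\varepsilon$. Let $X$ be a smooth field equal to $A(y-y_i)$ on the ball with centre $y_i$. For an integer $n$, the stationary field $v_n(y)=X(ny)/n$ has $\nabla h_n=Q$ on a set of measure $1-\varepsilon$. Therefore
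\[
H(v_n)\le C_\varepsilon\,\alpha\,n^{2s-2}+M\varepsilon ,
\]
and $\inf_{\F_0}H=0$. On the other hand, $H(v)=0$ would force $v=0$, hence $h=\mathrm{id}$ and $T=D$.\qed

\section*{Appendix: The proof of Lemma \ref{decomp}}

We follow \cite{Ba}. Let $\Lambda=(1-\Delta)^{1/2}$. Choose an even Schwartz function $\varphi\ge0$ on $\R$, not identically zero, whose Fourier transform is supported in $[-1,1]$. For $a>0$ and a suitable $c_a>0$,
\[
\Lambda^{-2a}=c_a\int_0^\infty t^{2a-1}\varphi(t\Lambda)\,dt .
\]
The operator $\varphi(t\Lambda)$ is a superposition of the operators $\cos(t'\Lambda)$ with $|t'|\le t$. The Klein--Gordon equation propagates with speed one, so its kernel is supported in $\bar B_t(0)$.

Let $G_j^a$ be the kernel of the part of the integral over $(r_{j+1},r_j)$ for $j\ge1$, and over $(r_1,\infty)$ for $j=0$. Then $G_j^a$ is even and supported in $\bar B_{r_j}(0)$. By the decay of $\varphi$,
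\[
0\le\widehat{G_j^a}(k)\le C_{a,p}\,r_j^{2a}(1+r_j|k|)^{-p}\quad\text{for all }p .
\]
Parseval's identity then gives
\[
\|\nabla^mG_j^a\|_s\le Cr_j^{2a-s-m-\frac d2}.
\]
Taking $G_j=G_j^s$ proves (i).

The Fourier multipliers $u\mapsto u^j$ are nonnegative and add up to one, so $\sum_ju^j=u$ in $H^s$. For $\xi\in\R^d$,
\[
\xi\cdot u^j(y')=(u,G_j(\cdot-y')\xi)_s .
\]
Differentiating in $y'$ and using the definition of $\E$ proves (ii).

For (iii), fix an integer $n_0>\frac d4+1$ and define
\[
\xi\cdot u^j(y')=(u,w_{j,y'})_s,\qquad w_{j,y'}=(\nabla\operatorname{div}-\Delta)\sum_{i=1}^{n_0}G_j^{s+i}(\cdot-y')\,\xi .
\]
The test fields $w_{j,y'}$ are divergence free and supported in $\bar B_{r_j}(y')$. They obey the norm bound of (\ref{Gj}), so (\ref{uj}) holds. If $\operatorname{div}u=0$, then
\[
\sum_ju^j=(\Lambda^2-1)\sum_{i=1}^{n_0}\Lambda^{-2i}u=u-\Lambda^{-2n_0}u .
\]
The $C^2$ norm of $\Lambda^{-2n_0}u$ is at most $C\|u\|_s$, and $\E(u;y,r)=\|u\|_s$ when $B_r(y)=\Omega$. So this term can be added to $u^0$.\qed

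\end{document}
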